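# Exploration in Reinforcement Learning with Concave and Unimodal Q-Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regret minimization in ergodic Markov decision processes (MDPs) with $S$ states and a convex action set of dimension $d$, when the optimal $Q$-function is known to be concave in the action. For $S=1$ this is bandit convex optimization, where the regret after $T$ steps is of order $\mathrm{poly}(d)\sqrt T$. We prove that in general the minimax regret is $\exp(\tilde\Theta(\min\{S,d\}))\sqrt T$, up to factors polynomial in $S$ and $\log T$. In particular, $2d$ states suffice to force linear regret during $e^{\Omega(d)}$ steps. This holds even if the transitions are known, the system mixes in constant time, and the $Q$-function is smooth and strongly concave. The upper bound is achieved by a new algorithm, GVS (Guess the Value and Search). When the model preserves concavity on a known set of value functions, a variant of GVS has regret $\mathrm{poly}(S,d,\log T)\sqrt T$. Finally, for $A$ ordered actions, we show that a unimodal $Q$-function can leave the regret at the unstructured order $SA\log T$ as soon as $S\ge2$.

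## 1 Introduction

A Reinforcement Learning (RL) algorithm facing a large action space cannot try every action, and must rely on some structure to generalize. Ok, Proutiere and Tranos (2018) quantified the benefit of structure in ergodic MDPs. They showed that Lipschitz rewards and transitions replace the numbers of states and actions by covering numbers in the regret. These numbers are exponential in the dimension. The same authors observed that practical algorithms often place the structure on the $Q$-function instead of the model, and they suggested that stronger properties, such as unimodality or convexity, could yield larger gains.

Bandit theory supports this hope. Lipschitz rewards in dimension $d$ lead to regret $T^{(d+1)/(d+2)}$ (Kleinberg et al., 2008), whereas concave rewards lead to $\mathrm{poly}(d)\sqrt T$, up to logarithms (Agarwal et al., 2013). With unimodal rewards, only the neighbors of the best arm contribute to the asymptotic regret (Combes and Proutiere, 2014). In an MDP, actions are ranked by the optimal $Q$-function, so the corresponding assumption is that $Q^*(x,\cdot)$ is concave or unimodal in each state $x$. Several deep RL architectures build in this concavity (Gu et al., 2016; Amos et al., 2017). This paper determines how much such assumptions help.

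Write $m=\min\{S,d\}$, and let $\tau$ be the mixing parameter defined in Section 3. We obtain four results.

1. A concave $Q^*$ does not remove the curse of dimensionality. Every algorithm has worst-case regret $\Omega(\min\{T,e^{cm}\sqrt T\})$. The difficulty persists with known transitions, a well-conditioned $Q^*$, and a noiseless simulator.
2. A unimodal $Q^*$ may bring no gain. For all $S,A\ge2$, we give an MDP with constant gaps on which every uniformly good algorithm has regret $\Omega(SA\log T)$.
3. We design GVS, whose regret is at most $(2\tau d/m)^{O(m)}\mathrm{poly}(S,\log T)\sqrt T$ whenever $Q^*$ is concave. Its exponent matches the lower bound up to a logarithmic factor, and up to a constant when $S=\Omega(d)$ and $\tau$ is fixed.
4. If the Bellman operator preserves concavity on a known set of value functions, a variant of GVS has regret $\mathrm{poly}(S,d,\tau,\log T)\sqrt T$. Concavity of the model is therefore exponentially more useful than concavity of $Q^*$.

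## 2 Related Work

The problem-specific bounds of Ok et al. (2018) build on Graves and Lai (1997) and Burnetas and Katehakis (1997). They have since been extended to communicating MDPs (Boone and Maillard, 2025; Boone, 2025) and to general decision problems (Dong and Ma, 2022). Foster et al. (2021) developed a general minimax theory. These works express the regret through optimization problems that, to our knowledge, have not been evaluated for concave or unimodal $Q$-functions.

Bandit convex optimization is well understood (Agarwal et al., 2013; Bubeck et al., 2017; Lattimore, 2020). In RL, convexity has been used in other forms. Agrawal and Jia (2019) use convexity of the long-run cost in a scalar policy parameter. Ju and Lan (2022) assume weak convexity of the action values of every policy. Marin Moreno et al. (2025) study objectives that are convex in the occupancy measure. Under concavity of $Q^*$ alone, we know of no earlier $\sqrt T$ guarantee and of no lower bound exponential in $d$.

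The closest negative results concern a *linear* $Q^*$ (Weisz et al., 2021; Wang et al., 2021; Weisz et al., 2022). We borrow from them the idea of hiding one direction among exponentially many, so that most actions depend on it only through future rewards. Their instances have very large state spaces. In finite horizon this is unavoidable, since Du et al. (2021) imply a sample complexity polynomial in $S$, $d$ and the horizon. Our instances have only $2d$ states, and all of them are visited often under every policy. Their geometry is related to lower bounds for approximately convex optimization (Risteski and Li, 2016), although our $Q$-functions are exactly concave.

GVS needs a convex optimizer that tolerates errors. Belloni et al. (2015) give one for uniform errors. To keep the regret small we must also tolerate errors that grow with the gap of the queried action, so we construct our own. It combines the center-of-gravity method with a climbing step in the spirit of Nemirovski and Yudin (1983) and Agarwal et al. (2013), and with a smoothing similar to the kernel of Bubeck et al. (2017).

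## 3 Models and Objectives

An MDP $\phi$ has a finite state space $\mathcal S$ of size $S$ and an action space $\mathcal A$. Except in the unimodal case, $\mathcal A\subset\mathbb R^d$ is a convex body, that is, compact and convex with non-empty interior. Playing $a$ in state $x$ yields a random reward in $[0,1]$ with mean $r(x,a)$, and a next state drawn from $p(\cdot|x,a)$. Both $r$ and $p$ are continuous in $a$. We quantify ergodicity by a known number $\tau>1$ such that
$$p(y|x,a)\ge \frac1{\tau S}\qquad\text{for all }x,y,a.\tag{1}$$

For $h\in\mathbb R^{\mathcal S}$, let $(\mathbf B^ah)(x)=r(x,a)+\sum_yp(y|x,a)h(y)$ and $\mathbf B^*h=\max_a\mathbf B^ah$. The optimal gain $g^*$ and bias $h^*$ solve $g^*+h^*=\mathbf B^*h^*$. The optimal $Q$-function and the gaps are
$$Q^*(x,a)=(\mathbf B^ah^*)(x),\qquad \delta^*(x,a)=\max_bQ^*(x,b)-Q^*(x,a).$$

**Structured MDPs.** We consider three classes of MDPs satisfying (1).

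*(i) Concave $Q$-functions.* $\phi\in\Phi_{\rm cav}$ if $Q^*(x,\cdot)$ is concave for every $x$.

*(ii) Concavity-preserving models.* Let $\mathcal H\subset\mathbb R^{\mathcal S}$ be a known, non-empty, closed set that is stable under adding constants. Then $\phi\in\Phi_{\mathcal H}$ if, for every $h\in\mathcal H$, the maps $a\mapsto(\mathbf B^ah)(x)$ are concave and $\mathbf B^*h\in\mathcal H$. This is the usual way to establish concavity in dynamic programming (Smith and McCardle, 2002). For example, $\mathcal H=\mathbb R^{\mathcal S}$ works when $r$ is concave and $p$ is affine in $a$.

*(iii) Unimodal $Q$-functions.* Here $\mathcal A=\{0,\dots,A-1\}$, and $\phi\in\Phi_{\rm uni}$ if each $Q^*(x,\cdot)$ increases strictly up to its maximizer and decreases strictly afterwards.

**The learning problem.** An algorithm $\pi$ knows the class and observes one trajectory of states, actions and rewards $(X_t,A_t,R_t)$. Its regret from a given initial state is $R^\pi_T(\phi)=Tg^*-\mathbb E\sum_{t\le T}R_t$. Summing the optimality equation along the trajectory gives
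$$R_T^\pi(\phi)=\mathbb E\sum_{t=1}^T\delta^*(X_t,A_t)+\mathbb E\,h^*(X_{T+1})-h^*(X_1).\tag{2}$$

**Preliminaries and notations.** Let $\gamma=1-1/\tau$, and define
$$(\mathbf D^aV)(x)=(\mathbf B^aV)(x)-\frac1{\tau S}\sum_yV(y),\qquad \mathbf DV=\max_a\mathbf D^aV .$$
By (1), these operators are monotone and satisfy $\mathbf D^a(V+c)=\mathbf D^aV+\gamma c$ for constants $c$. They are the Bellman operators of a $\gamma$-discounted MDP. Hence $\mathbf D$ is a $\gamma$-contraction in the sup norm $\|\cdot\|$, it preserves $[0,\tau]^{\mathcal S}$, and it has a unique fixed point $V^*$.

The solutions $h^*$ of the optimality equation are exactly the translates of $V^*$ by constants, and
$$\delta^*(x,a)=V^*(x)-(\mathbf D^aV^*)(x)\in[0,\tau].$$
If $\phi\in\Phi_{\mathcal H}$, iterating $\mathbf D$ from a point of $\mathcal H$ shows that $V^*\in\mathcal H$. Thus $\Phi_{\mathcal H}\subset\Phi_{\rm cav}$.

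We write $|\cdot|$ for the Euclidean norm, and $C$ for universal constants that may change between occurrences. Proofs are deferred to the appendix.

## 4 Regret Lower Bounds

### 4.1 Concave structure

**Theorem 1.** *For every $\tau>1$ there are $c>0$ and $m_0$ such that the following holds. Let $\mathcal A$ be the unit ball of $\mathbb R^d$ and let $m=\min\{S,d\}\ge m_0$. There is a finite family $\Phi'\subset\Phi_{\rm cav}$, with Bernoulli rewards and a common transition kernel, such that for every algorithm $\pi$ and every $T\ge6$,*
$$\max_{\phi\in\Phi'}R_T^\pi(\phi)\ \ge\ c\,\min\{T,\ e^{cm}\sqrt T\}.$$
*The family may depend on $T$. In each of its MDPs, $Q^*(x,\cdot)$ is infinitely differentiable and strongly concave, with condition number at most $1/c$.*

Taking $S=2d$, no algorithm brings its average regret below a fixed constant in fewer than $e^{\Omega(d)}$ steps. This is the order of the time needed to test every point of a constant-resolution net of $\mathcal A$. Since $\tau$ may be close to 1, the conclusion holds even if the state is redrawn uniformly with probability $0.99$ at each step.

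Concavity helps in a bandit because the slope at a poor action points towards the best one. In an MDP, part of this slope comes from the term $\sum_yp(y|x,a)h^*(y)$. In our construction the best actions lie in a hidden direction $\theta$, and the bias $h^*$ encodes the coordinates of $\theta$. Outside a small cap around $\theta$, the rewards do not depend on $\theta$, so all the information in the slope comes from $h^*$. In turn, $h^*$ is produced by the rewards inside the cap. The learner therefore needs $h^*$ to find the cap, and needs the cap to estimate $h^*$.

The difficulty is to make this loop consistent with the Bellman equation, which is a contraction. The maxima of $Q^*$ must vary across states by more than the transitions can transmit. We let the transitions depend on the action only in a small ball, and we extend the resulting slope along a long, thin ridge on which $Q^*$ remains concave.

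Two further statements follow from the same construction (Appendix A). First, the obstacle is not noise: $e^{\Omega(m)}$ queries are needed even with a simulator that returns $r$, $p$ and all their derivatives exactly. Second, the unknown part of the model can be moved into the transitions, leaving a known reward that does not depend on the action. So assuming that the reward is also concave does not help.

### 4.2 Unimodal structure

For finite $\mathcal A$ we use the following result of Ok et al. (2018, Theorem 1). An algorithm is *uniformly good* on $\Phi$ if its regret is $o(T^\alpha)$ for all $\alpha>0$ on every ergodic MDP of $\Phi$. Call $\psi\in\Phi$ *confusing* for $\phi$ if $\phi\ll\psi$, the two MDPs agree on the optimal pairs of $\phi$, and they share no optimal policy. Then every uniformly good algorithm satisfies $\liminf_T R^\pi_T(\phi)/\log T\ge K_\Phi(\phi)$, where
$$K_\Phi(\phi)=\inf_{\eta\ge0}\Big\{\sum_{x,a}\eta(x,a)\delta^*(x,a):\ \sum_{x,a}\eta(x,a)\mathrm{KL}_{\phi|\psi}(x,a)\ge1\text{ for all confusing }\psi\Big\}.$$
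Here $\mathrm{KL}_{\phi|\psi}(x,a)$ is the divergence between the laws of the reward and next state at $(x,a)$.

**Theorem 2.** *Let $S,A\ge2$ and $\tau=2$. There is $\phi\in\Phi_{\rm uni}$, with constant bias and all non-zero gaps at least $1/128$, such that*
$$K_{\Phi_{\rm uni}}(\phi)\ge \tfrac{3}{128}\,S(A-1).$$

For this MDP, the bound of Ok et al. for unstructured classes is at most $256\,SA$. Unimodality thus saves at most a constant factor. In a bandit, raising the reward of a distant arm creates a second mode, so the structure rules out that alternative. Here, raising the reward of a pair $(x,a)$ also raises $h^*(x)$. This tilts $Q^*(x,\cdot)$ until its only mode is $a$.

## 5 Algorithms

GVS runs in phases. At the start of a phase it holds a precision $U$, a vector $W$ and a stationary policy $f$, which are meant to satisfy
$$0\le W\le V^*\le W+U,\qquad \delta^*(x,f(x))\le U\quad\text{for all }x.\tag{3}$$
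Each phase halves $U$, using two subroutines.

**Evaluating an action.** Evaluate$(x,a)$ plays $a$ whenever the state is $x$, and follows $f$ elsewhere. After $n$ fresh samples of $(x,a)$, it forms the empirical mean reward and the empirical transition law. It replaces the latter by an $\ell_1$-nearest distribution satisfying (1), and lets $\hat{\mathbf D}^a$ be the resulting estimate of $\mathbf D^a$ at $x$.

Set $e_n=\sqrt{L/n}$ with $L=C\tau^2(S+\log T)$. Given a parameter $\rho$, the evaluation stops at the first $n$ such that
$$e_n\le\rho\max\{U,\ W(x)-(\hat{\mathbf D}^aW)(x)\},$$
and returns $\hat{\mathbf D}^a$ and $e=e_n$. Actions with large gaps are thus measured coarsely, which keeps their cost low.

**Searching the action set.** The second subroutine minimizes a convex function from such measurements. Its parameter $\sigma$ trades the number of queries against the tolerated error. Let $\kappa=10^{-6}$.

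**Lemma 1.** *Let $\sigma\in(0,1/4]$, $0<G\le M$, $\beta\in(0,1/2]$ and $J=\lceil\log_2(4M/G)\rceil$. There is a randomized procedure, Search, that queries at most $e^{4\sigma d}(dJ/\sigma)^C\log(1/\beta)$ points of $\mathcal A$ and returns a convex body $K\subset\mathcal A$, with the following guarantee.*

*Let $\ell:\mathcal A\to[0,M]$ be continuous and convex, with $\ell(a^*)=0$. Call an answer $\tilde\ell$ to a query $a$ valid if*
$$|\tilde\ell-\ell(a)|\le\kappa\sigma^2\big(G+\ell(a)/J^2\big).\tag{4}$$
*The answers may depend arbitrarily on the past. Outside an event of probability at most $\beta$, if all answers are valid, then:*

*(a) some queried point has $\ell\le2G$;*

*(b) $a^*\in K$, and $\ell\le3G$ on a fraction at least $\frac12(\sigma/2)^d$ of the volume of $K$.*

We would like to apply Search to $\ell=\delta^*(x,\cdot)$, but $W$ determines this function only within $U$, which is too coarse to make progress. GVS resolves this in one of two ways. With few states, it tries every value vector in a fine net. With many states, it locates the actions of gap $O(U)$ and samples that region densely.

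In a phase of precision $U$, the parameters are
$$\sigma=\frac m{4d},\qquad G=\begin{cases}U/(200\tau^2)&\text{if }S\le d,\\ 32U/\kappa&\text{if }S>d,\end{cases}\qquad M=\max\{\tau,G\},$$
$$\beta=T^{-2},\qquad\rho=\frac{\kappa\sigma^2}{4000\tau^2J^2},\qquad \xi=\frac{\kappa\sigma^2G}4 .$$

**Algorithm 1: GVS**

1. Set $U\leftarrow\tau$ and $W\leftarrow0$, and choose $f$ arbitrarily.
2. While $U>T^{-1/2}$:
   - **Guess** (if $S\le d$). Take a minimal $\xi$-net, in sup norm, of $\{V\in[0,\tau]^{\mathcal S}:W\le V\le W+U\}$. For each $V$ in the net and each state $x$, run Search. Answer each query $a$ by calling Evaluate$(x,a)$ and returning $V(x)-(\hat{\mathbf D}^aV)(x)$.
   - **Cover** (if $S>d$). For each $x$, run Search in the same way with $V=W$. Then call Evaluate$(x,a)$ for $\lceil4(3072\tau/\kappa)^d\log T\rceil$ independent uniform points $a$ of the returned body.
   - **Update.** Let $(\underline{\mathbf D}V)(x)$ be the maximum of $(\hat{\mathbf D}^aV)(x)-e$ over the evaluations made at $x$ in this phase. Let $W'$ be the fixed point of $\underline{\mathbf D}$, and let $f(x)$ attain the maximum in $(\underline{\mathbf D}W')(x)$. Set $W$ to $W'$ clipped to $[0,\tau]$, and set $U\leftarrow U/2$.
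3. Follow $f$.

The algorithm is interrupted after $T$ steps.

**Theorem 3.** *For every convex body $\mathcal A$, every $\phi\in\Phi_{\rm cav}$ and every $T\ge3$,*
$$R_T^{\rm GVS}(\phi)\le\Big(\frac{2\tau d}m\Big)^{Cm}(S\log T)^C\sqrt T .$$

No Lipschitz constant enters the bound. The regret is polynomial in $d$ for any fixed number of states, and polynomial in $S$ for any fixed dimension. On the unit ball, for fixed $\tau$ and $S=\Omega(d)$, Theorems 1 and 3 give the minimax regret $2^{\Theta(d)}\sqrt T$ for large $T$, up to factors polynomial in $S$ and $\log T$.

When the model preserves concavity, guessing is unnecessary. Value iteration can replace the Guess and Cover steps, because each of its iterates defines a concave problem.

**Theorem 4.** *For every $\phi\in\Phi_{\mathcal H}$ and every $T\ge3$, the variant of GVS given in Appendix D has regret at most $(2\tau Sd\log T)^C\sqrt T$.*

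## 6 Extensions and Future Work

The exponents in Theorems 1 and 3 differ by a factor $\log(2\tau d/m)$. We do not know the exact exponent when $S\ll d$ or when $\tau$ grows. Our guarantees are also purely statistical: we have not optimized the polynomial factors or bounded the running time.

The proof of Theorem 3 uses concavity only through Lemma 1 and one volume estimate. It may therefore adapt to other structures that admit an error-tolerant optimizer. It would also be useful to find conditions between $\Phi_{\mathcal H}$ and $\Phi_{\rm cav}$ that can be checked from data and still give polynomial regret.

## A Proof of Theorem 1

**Notations.** Let $n=\min\{\lfloor S/2\rfloor,d\}$, so that $n\ge m/3$ when $m\ge2$. Let $\Theta=\{\pm n^{-1/2}\}^n\times\{0\}^{d-n}$, a set of unit vectors. Put $\varrho=\gamma/8$ and $\varepsilon=\varrho^2/5\le1/320$. Fix three $C^\infty$ functions on $\mathbb R$, depending only on $\tau$:

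- $\mu$ takes values in $[0,1]$, equals $1$ on $(-\infty,2\varrho^2]$, and vanishes on $[4\varrho^2,\infty)$.
- $\Psi$ is convex and non-decreasing, vanishes on $(-\infty,\varrho^2]$, and has $\Psi'(2\varrho^2)>0$.
- $\chi$ vanishes on $(-\infty,\varepsilon]$ and satisfies $0\le\chi''\le2-2\varepsilon$, with $\chi''=2-2\varepsilon$ on $[2\varepsilon,\infty)$.

For $z\ge2\varepsilon$ we have $\chi(z)\ge(1-\varepsilon)(z-2\varepsilon)^2$. Hence
$$\chi(1)\ge1-5\varepsilon=1-\varrho^2,\qquad\chi(1/4)\ge1/20.\tag{5}$$

**The concave functions.** For $\theta\in\Theta$, write $z=\langle\theta,a\rangle$ and $\nu(a)=|a|^2-\chi(z)$. Define
$$F_\theta(a)=z\,\mu(\nu(a))-\Lambda\Psi(\nu(a))-|a|^2/8 .$$
Since $\nabla^2\nu=2I-\chi''(z)\theta\theta^\top\succeq2\varepsilon I$, the Hessian of $\Psi\circ\nu$ dominates $2\varepsilon\Psi'(\nu)I\succeq0$.

Where $\nu<2\varrho^2$, the first term of $F_\theta$ is linear. Elsewhere on $\mathcal A$, the operator norm of its Hessian is bounded in terms of $\tau$ alone, because $|z|\le1$, $|\nabla\nu|\le4$ and $0\preceq\nabla^2\nu\preceq2I$. On that region $\Psi'(\nu)\ge\Psi'(2\varrho^2)>0$. We can thus fix $\Lambda=\Lambda(\tau)$ such that $\nabla^2F_\theta\preceq-I/4$ on $\mathcal A$.

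By (5), $\nu(\theta)\le\varrho^2$, so $\max F_\theta\ge F_\theta(\theta)=7/8$. Also $F_\theta\le\max\{z,0\}$, so (5) gives $\max(F_\theta-20\chi(z))\le1/4$. By continuity there is $b\in[0,20]$ such that the functions
$$F^+_\theta=F_\theta,\qquad F^-_\theta=F_\theta-b\chi(z)$$
satisfy
$$\max F_\theta^-=\max F_\theta^+-\tfrac12\ \ge\ \tfrac38.\tag{6}$$
Both are $\frac14$-strongly concave, with Hessians bounded in terms of $\tau$ alone. Let $F_0(a)=-\Lambda\Psi(|a|^2)-|a|^2/8$. Then
$$F_\theta^\pm(a)=F_0(a)+z\,\mu(|a|^2)\le\varepsilon\qquad\text{whenever }z\le\varepsilon.\tag{7}$$

**The transitions.** Label $2n$ of the states by $(i,s)$, with $i\le n$ and $s=\pm1$. Set $\varsigma_\theta(i,s)=s\,\mathrm{sign}(\theta_i)$, and $\varsigma_\theta=1$ on the remaining states. Define $w(a)\in\mathbb R^n$ by $w_i=a_i\,\mu(|a|^2)/(2\varrho)$, so that $|w|\le1$. Let
$$q((i,s)|a)=\frac14\big(n^{-1/2}+sw_i\big)^2+\frac{1-|w|^2}{4n}.$$
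These numbers are non-negative and sum to $\frac12(1+|w|^2)+\frac12(1-|w|^2)=1$. Put $q=0$ on the remaining states, and set
$$p(y|x,a)=\frac1{\tau S}+\gamma q(y|a).$$
This kernel satisfies (1) and does not depend on $\theta$. We have $\sum_yq(y|a)\varsigma_\theta(y)=\sum_i\theta_iw_i$. Since $\gamma=8\varrho$,
$$\sum_yp(y|x,a)\frac{\varsigma_\theta(y)}4=z\,\mu(|a|^2)+\text{const}.\tag{8}$$

**The rewards.** Let $C_0=C_0(\tau)\ge1$ bound $|F_0|$ and $|F^\pm_\theta-z\mu(|a|^2)|$ on $\mathcal A$. For $0<\Delta\le1/(4C_0)$, let $\phi_\theta$ and $\phi_0$ have kernel $p$ and Bernoulli rewards with means
$$r_\theta(x,a)=\tfrac12+\Delta\big(F_\theta^{\varsigma_\theta(x)}(a)-z\mu(|a|^2)\big),\qquad r_0(x,a)=\tfrac12+\Delta F_0(a).$$
These means lie in $[1/4,3/4]$. Take $h=\Delta\varsigma_\theta/4$. By (8), in $\phi_\theta$,
$$(\mathbf B^ah)(x)=\Delta F_\theta^{\varsigma_\theta(x)}(a)+\text{const}.$$
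By (6), $\mathbf B^*h-h$ is constant. So $h$ is the bias of $\phi_\theta$, and the last display is its optimal $Q$-function. The family $\Phi'=\{\phi_\theta\}$ therefore has all the stated structural properties. Moreover, (6) and (7) give
$$\langle\theta,a\rangle\le\varepsilon\ \Longrightarrow\ r_\theta(x,a)=r_0(x,a)\ \text{ and }\ \delta^*(x,a)\ge\Delta/3\text{ in }\phi_\theta.\tag{9}$$

**Change-of-measure argument.** Let $N=e^{n\varepsilon^2/2}$, and choose $m_0$ so that $N\ge4$. By Hoeffding's inequality, each $a\in\mathcal A$ satisfies $\langle\theta,a\rangle>\varepsilon$ for at most a fraction $1/N$ of $\Theta$. Let $N_\theta$ count the steps $t\le T$ with $\langle\theta,A_t\rangle>\varepsilon$. Averaging over $\Theta$, we find $\theta$ with $\mathbb E_{\phi_0}N_\theta\le T/N$.

The divergence between Bernoulli laws with means $u$ and $v$ is at most $(u-v)^2/(v(1-v))$. By (9) and the chain rule, the divergence between the laws of the trajectory under $\phi_0$ and $\phi_\theta$ is then at most $22C_0^2\Delta^2T/N$. Choose
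$$\Delta=\frac{\min\{1,\sqrt{N/T}\}}{14C_0}.$$
Pinsker's inequality gives $\mathbb E_{\phi_\theta}N_\theta\le T/4+T\sqrt{11}/14\le T/2$. By (2) and (9), for $T\ge6$,
$$R_T^\pi(\phi_\theta)\ge\frac{\Delta T}6-\frac\Delta2\ge\frac{\Delta T}{12}=\frac{\min\{T,\sqrt{NT}\}}{168\,C_0}.$$
Since $\sqrt N\ge e^{m\varepsilon^2/12}$, the theorem follows. ∎

**Exact simulators.** Take $\Delta=1/(4C_0)$. Consider an algorithm that sees $r$, $p$ and all their derivatives at up to $N/4-1$ adaptively chosen actions, and then recommends an action for a given state. Run it on $\phi_0$, and draw $\theta$ uniformly and independently. With probability at least $3/4$, all its queries and its recommendation lie in $\{\langle\theta,a\rangle\le\varepsilon\}$. On this half-space $r_\theta-r_0$ vanishes with all its derivatives. The run on $\phi_\theta$ is then identical, and by (9) the recommendation has gap at least $\Delta/3$.

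**Known rewards.** Append the last Bernoulli outcome $o\in\{0,1\}$ to the state, and pay the reward $o$ in state $(x,o)$. The new MDP satisfies (1) with $2\tau$ in place of $\tau$. Its bias is $h(x)+o$ and its $Q$-function is $Q^*(x,a)+o$. The gaps and the learner's information are unchanged, so by (2) the regret changes by at most 1.

## B Proof of Theorem 2

Fix $u_0=0$ and $\frac12\le u_1<\dots<u_{A-1}\le1$. Let $\phi$ have Bernoulli rewards, with
$$r(x,a)=\frac12-\frac{u_a^2}{32},\qquad p(y|x,a)=\frac{u_a}2\mathbb 1[y=x]+\frac{1-u_a/2}S .$$
Its bias is constant and $Q^*(x,\cdot)$ is strictly decreasing. Action $0$ is optimal, and every other action has gap at least $1/128$.

Fix a state $x$ and an action $j\ge1$. Put $v=u_j/(8(1-1/S))\le1/4$. Let $\psi$ differ from $\phi$ only in that $r(x,j)$ is increased by $b=v-u_j^2/32\in(0,1/4]$. Take $h=v\mathbb 1_{\{x\}}$ and $g=1/2+v/S$. In $\psi$,
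$$(\mathbf B^ah)(y)=g-\frac{u_a^2}{32}-\frac{u_av}{2S}\qquad\text{for }y\ne x,$$
$$(\mathbf B^ah)(x)=g+\frac{u_j^2-(u_a-u_j)^2}{32}+b\,\mathbb 1[a=j].$$
The first function is strictly decreasing, with maximum $g$. The second is strictly unimodal, with maximum $g+v$ at $a=j$. So $(g,h)$ solves the optimality equation and $\psi\in\Phi_{\rm uni}$. As action $0$ is not optimal at $x$ in $\psi$, this MDP is confusing for $\phi$.

The only non-zero divergence is $\mathrm{KL}_{\phi|\psi}(x,j)\le(1/16)/(3/16)=1/3$. Every feasible $\eta$ therefore has $\eta(x,j)\ge3$. Summing over the $S(A-1)$ choices of $(x,j)$ proves the theorem. ∎

## C Proof of Theorem 3

**The good event.** Let $n_w=\lceil\tau S\log(ST^2)\rceil$. Let $\mathcal E$ be the event that the following hold up to time $T$.

1. In every evaluation, after each number $n$ of samples, $|(\hat{\mathbf D}^aV-\mathbf D^aV)(x)|\le e_n$ for all $V\in[0,\tau]^{\mathcal S}$.
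2. Every state is visited in every window of $n_w$ consecutive steps.
3. Every finished call to Search at a state $x$, whose answers are valid for $\ell=\delta^*(x,\cdot)$, satisfies (a) and (b) of Lemma 1.
4. In every Cover step, if the set $\{\delta^*(x,\cdot)\le U/(4\tau)\}$ fills a fraction at least $\frac12(\kappa/(3072\tau))^d$ of $K$, then a sampled point falls in it.

At most $T$ evaluations, searches and Cover samplings are started. The samples within an evaluation are i.i.d. given the past. The empirical transition law has $\ell_1$-error above $\epsilon$ with probability at most $2^Se^{-n\epsilon^2/2}$, and the projection at most doubles this error. Together with Hoeffding's inequality for the rewards, this shows that item 1 fails with probability at most $1/T$ when the constant in $L$ is large enough.

Item 2 fails with probability at most $1/T$ by (1). So does item 3, by Lemma 1, and so does item 4, by the choice of the sample size. Hence $\mathbb P(\mathcal E^c)\le4/T$.

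The next two lemmas are proved in Sections C.1 and C.2.

**Lemma 2.** *Suppose that items 1 and 2 hold, and consider a phase that starts with (3). A finished call to Evaluate$(x,a)$ returns $e\le2\rho(\delta^*(x,a)+U)$. The gaps incurred during any call sum to at most $34Ln_w/(\rho^2U)$.*

**Lemma 3.** *Under the same assumptions, suppose that*
$$\text{for each }x,\text{ the phase evaluates an action with }\delta^*(x,a)\le U/(4\tau).\tag{10}$$
*Then (3) holds after the Update step.*

**Every completed phase satisfies (10).** Work on $\mathcal E$, assume (3), fix $x$, and let $\ell=\delta^*(x,\cdot)$. This function is convex, with minimum 0.

*Case $S\le d$.* Some $V$ in the net has $\|V-V^*\|\le\xi$. By Lemma 2, the answers computed with this $V$ are within
$$2\xi+2\rho U+2\rho\ell(a)\le\kappa\sigma^2\big(G+\ell(a)/J^2\big)$$
of $\ell(a)$. They are valid, so by Lemma 1(a) some evaluated action has gap at most $2G\le U/(4\tau)$.

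*Case $S>d$.* Here $\sigma=1/4$ and $\kappa\sigma^2G=2U$. Both $W-V^*$ and $\mathbf D^aW-\mathbf D^aV^*$ take values in $[-U,0]$. Therefore
$$|W(x)-(\mathbf D^aW)(x)-\delta^*(x,a)|\le U.\tag{11}$$
The answers are thus within $U+2\rho(U+\ell(a))$ of $\ell(a)$, and are valid.

By Lemma 1(b), $\ell\le3G$ on a fraction at least $\frac128^{-d}$ of $K$. Shrink this set towards $a^*\in K$ by the ratio $\vartheta=\kappa/(384\tau)$. The image lies in $K$ and fills a fraction at least $\frac12(\vartheta/8)^d$ of it. By convexity, $\ell\le3\vartheta G=U/(4\tau)$ on the image. Item 4 then gives (10).

Since (3) holds initially, Lemma 3 shows by induction that it holds in every phase.

**Summing the regret.** We have $J\le C\log(\tau T)$, $e^{4\sigma d}=e^m$ and $d\le(2d/m)^m$. In the Guess step the net has at most $(1+U/\xi)^S\le(C\tau d/m)^{2m}$ points. In both cases, a phase thus makes at most
$$N_{\rm ev}=S(2\tau d/m)^{Cm}(\log T)^C$$
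evaluations. The sum of $1/U$ over the phases is at most $2\sqrt T$, and the final policy has gaps at most $T^{-1/2}$. Let $\rho_{\min}$ be the smallest value of $\rho$ over the phases. By (2) and Lemma 2,
$$R_T^{\rm GVS}(\phi)\le\frac{68N_{\rm ev}Ln_w}{\rho_{\min}^2}\sqrt T+\sqrt T+\tau T\,\mathbb P(\mathcal E^c)+\tau.\tag{12}$$
Substituting the parameters gives the stated bound. ∎

### C.1 Proof of Lemma 2

Write $\delta=\delta^*(x,a)$. By (11) and item 1, the estimate $\hat\delta=W(x)-(\hat{\mathbf D}^aW)(x)$ satisfies $|\hat\delta-\delta|\le U+e_n$. At the stopping time, $e\le\rho(\delta+U+e)$, which gives the first claim.

Let $\bar\delta=\max\{U,\delta\}$, and suppose that $e_n\le\rho\bar\delta/4$. If $\delta\le4U$, then $e_n\le\rho U$. Otherwise $\hat\delta\ge\delta/2$, and so $e_n\le\rho\hat\delta$. In both cases the evaluation stops.

Since $L\ge\tau^2\ge\bar\delta^2$, the evaluation takes at most $17L/(\rho\bar\delta)^2$ samples. By item 2 and (3), each sample costs at most $\delta+n_wU\le2n_w\bar\delta$. The total is at most $34Ln_w/(\rho^2\bar\delta)$, and $\bar\delta\ge U$. ∎

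### C.2 Proof of Lemma 3

The estimated transition laws satisfy (1). Hence $\underline{\mathbf D}$ is monotone and $\underline{\mathbf D}(V+c)=\underline{\mathbf D}V+\gamma c$. By item 1, $\underline{\mathbf D}V^*\le V^*$, so $W'\le V^*$.

The action in (10) has $e\le4\rho U\le U/(8\tau)$. Thus $\underline{\mathbf D}V^*\ge V^*-U/(2\tau)$, and
$$\underline{\mathbf D}(V^*-U/2)\ge V^*-\frac U{2\tau}-\frac{\gamma U}2=V^*-\frac U2 .$$
It follows that $W'\ge V^*-U/2$. Clipping preserves both bounds on $W'$.

Finally, for $a=f(x)$,
$$(\mathbf D^aV^*)(x)\ge(\hat{\mathbf D}^aV^*)(x)-e\ge(\hat{\mathbf D}^aW')(x)-e=W'(x).$$
So $\delta^*(x,f(x))\le U/2$. ∎

### C.3 Proof of Lemma 1

We use three classical facts.

- A closed half-space containing the centroid of a convex body contains at least a fraction $1/e$ of its volume (Grünbaum, 1960).
- A convex body $K$ with centroid 0 satisfies $-K\subset dK$.
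- Marginals of log-concave functions are log-concave (Prékopa, 1973).

**The procedure.** For $j\ge0$, define
$$\alpha_j=\frac\sigma{2(j+1)^2},\qquad s_j=\frac{\alpha_j}{100},\qquad\lambda_j=\sigma s_j.$$
Let $\lambda_*=\lambda_{J-1}$, and set
$$I=\big\lceil e^{2\sigma d+1}d\log(10M/G)\big\rceil+1,\qquad n=\Big\lceil Ce^{2\sigma d}\lambda_*^{-2}\Big(d\log\frac d{\lambda_*}+\log\frac{IJ}\beta\Big)\Big\rceil .$$
Search starts from $K=\mathcal A$ and proceeds in rounds. In each round we place the origin at the centroid of $K$, and let $X$ be uniform on $K$.

*Climb.* Query $z_0=0$, and let $u_0$ be the larger of $G$ and the answer. At step $j$, query $n$ independent copies of $z_j+\alpha_jX$. If some answer exceeds $2u_j$, let $z_{j+1}$ be such a point, let $u_{j+1}$ be its answer, and continue. Otherwise stop, and drop the index $j$ from $z,u,\alpha,s,\lambda$. If $u=G$, return $K$.

Since $\sum_j\alpha_j\le\sigma$, all these points lie in $\sigma K$.

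*Cut.* If $u>G$, define for $a\in K$
$$E_a=(1-\lambda)(z+sK)+\lambda a\ \subset\ E=(1-\lambda)z+\big(\lambda+(1-\lambda)s\big)K\ \subset\ K .$$
Then $\mathrm{vol}(E)/\mathrm{vol}(E_a)=(1+\sigma/(1-\lambda))^d\le e^{2\sigma d}$.

Let $\mathcal N$ be a minimal $\lambda/(400d)$-net of $K$ in the norm whose unit ball is $K\cap(-K)$. As $K$ has radius at most $d$ in this norm, $|\mathcal N|\le(1+800d^2/\lambda)^d$.

Query $n$ independent uniform points of $E$. For $a\in\mathcal N$, let $\hat F(a)$ be the average of $(1-\tilde\ell/(4u))_+$ over the points that fall in $E_a$. Extend $\hat F$ to $K$ using a nearest point of $\mathcal N$. Replace $K$ by
$$K'=\overline{\mathrm{conv}}\,\{a\in K:\hat F(a)\ge\hat F(z)+\lambda/50\}.$$

The procedure aborts and returns $\mathcal A$ if it needs more than $I$ rounds, if a climb reaches $j=J$, if an average is empty, or if $K'$ has empty interior. It makes at most $I(1+(J+1)n)$ queries, which is within the stated bound.

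**The exceptional event.** In a cut, put $\omega=(1-\ell/(4u))_+$, and let $F(a)$ be the mean of $\omega$ on $E_a$. We exclude two events.

- At some climbing step, $\mathbb P(\ell(z_j+\alpha_jX)>3u_j)>\lambda_j/100$, yet no queried point has $\ell>3u_j$.
- At some cut and for some $a\in\mathcal N$, either no queried point falls in $E_a$, or the average of $\omega$ over those that do differs from $F(a)$ by more than $\lambda/400$.

Given the past, both events depend only on $\ell$ and on fresh random points. Chernoff and Hoeffding bounds, with a union bound, show that their total probability is at most $\beta$. From now on, neither occurs and all answers are valid.

**Consequences of the climb.** Valid answers are at most $2M$, and $u_j\ge2^jG$. So $j+1\le J$. Using $(j+1)^2\le3\cdot2^j$ and $\sigma^2/(j+1)^2=200\lambda_j$, condition (4) gives
$$|\tilde\ell-\ell|\le\frac{\kappa\sigma^2}{(j+1)^2}(3u_j+\ell)\le\frac{\lambda_j}{1000}(u_j+\ell).\tag{13}$$
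A point with $\ell>3u_j$ therefore receives an answer above $2u_j$. Hence, when the climb stops,
$$\mathbb P\big(\ell(z+\alpha X)>3u\big)\le\lambda/100.\tag{14}$$

If $u=G$, then $z=0$ and $\alpha=\sigma/2$. In this case (13) gives $\ell(0)\le2G$, which is (a), and (14) gives the volume bound in (b).

It remains to prove that the cuts keep $a^*$ and that the procedure does not abort. We show by induction that $K$ contains $\mathcal T=\{a\in\mathcal A:\ell(a)\le G/10\}$.

**$F$ is larger on $\mathcal T$ than at $z$.** Suppose $u>G$. Then $u$ is the answer at $z$, so $0.99u\le\ell(z)\le1.01u$ by (13). Call $X$ *good* if $\ell(z+\alpha X)\le3u$. Put $Y=z+sX$ and $Y'=(1-\lambda)Y+\lambda z$.

For good $X$, convexity along the segment from $z$ to $z+\alpha X$ gives $\ell(Y')\le3u$ and
$$\ell(Y)-\ell(Y')\le\lambda s\,\frac{3u}{\alpha-s}=\frac{\lambda u}{33}.$$
For $a\in\mathcal T$, convexity also gives $\ell((1-\lambda)Y+\lambda a)\le(1-\lambda)\ell(Y)+\lambda u/10$. Thus, for good $X$,
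$$\omega\big((1-\lambda)Y+\lambda a\big)-\omega(Y')\ge\frac\lambda4\Big(\frac{\ell(Y)}u-\frac1{10}-\frac1{33}\Big).$$
For the other $X$, the left side is at least $-1$.

The point $z$ is interior to $\mathcal A$, so $\ell$ has a subgradient there. Grünbaum's inequality then gives $\mathbb P(\ell(Y)\ge\ell(z))\ge1/e$. With (14), this yields $\mathbb E[\ell(Y)\mathbb 1_{\rm good}]\ge u/3$. Taking expectations,
$$F(a)-F(z)\ge\frac\lambda4\Big(\frac13-\frac1{10}-\frac1{33}\Big)-\frac\lambda{100}\ge\frac\lambda{25}\qquad\text{for all }a\in\mathcal T.\tag{15}$$

**$\hat F$ is uniformly close to $F$.** There are three sources of error.

- Sampling contributes at most $\lambda/400$.
- By (13), using $\tilde\ell$ in place of $\ell$ changes $\omega$ by at most $0.0015\lambda$ where $\ell\le5u$. Where $\ell>5u$, both values are zero.
- Suppose $a-a'\in\zeta(K\cap(-K))$ with $\zeta=\lambda/(400d)$. Since $\lambda\le(1-\lambda)s$, the set $E_a\cap E_{a'}$ contains a translate of $(1-\zeta)E_a$. So $|F(a)-F(a')|\le d\zeta=\lambda/400$.

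Altogether, $|\hat F-F|\le\lambda/150$ on $K$.

**Each cut makes progress.** This bound and (15) give $\mathcal T\subset K'$. Conversely, every point retained in the definition of $K'$ lies in $\{F\ge F(z)+\lambda/150\}$. The function $\omega$ is log-concave, so $F$ is log-concave by Prékopa's theorem, and $F$ is continuous. This superlevel set is therefore closed and convex. It contains $K'$ and does not contain $z$.

Some closed half-space containing $z$ is thus disjoint from $K'$. The body $z+(1-\sigma)K$ lies in $K$ and has centroid $z$. By Grünbaum's inequality,
$$\mathrm{vol}(K')\le\big(1-e^{-1}(1-\sigma)^d\big)\mathrm{vol}(K)\le\big(1-e^{-2\sigma d-1}\big)\mathrm{vol}(K).$$

Finally, $\mathcal T$ contains $a^*+\frac G{10M}(\mathcal A-a^*)$, so $\mathrm{vol}(\mathcal T)\ge(G/(10M))^d\,\mathrm{vol}(\mathcal A)$. There are therefore fewer than $I$ cuts. The procedure returns from a climb, with $a^*\in\mathcal T\subset K$. ∎

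## D Proof of Theorem 4

**The variant.** Take $\sigma=1/(4d)$ and $G=U/(200\tau^2)$, with the other parameters defined as in Section 5. The compact set $\mathcal H'=\mathcal H\cap[0,\tau]^{\mathcal S}$ contains $V^*$ and is preserved by $\mathbf D$.

We replace the Guess and Cover steps as follows. Let $V_0$ be a point of $\mathcal H'$ nearest to $W$ in sup norm, and let $k_*=\lceil\tau\log(100\tau)\rceil$. For $k=0,\dots,k_*$:

- For each state $x$ and each $v$ in a minimal $\xi$-net of $[W(x)-3U,W(x)+3U]$, run Search with the answers $v-(\hat{\mathbf D}^aV_k)(x)$.
- Form $\underline{\mathbf D}$ from the evaluations made so far in the phase, and let $V_{k+1}$ be a point of $\mathcal H'$ nearest to $\underline{\mathbf D}V_k$.

**Analysis.** Since $V_k\in\mathcal H'$, the function $\ell(a)=(\mathbf DV_k)(x)-(\mathbf D^aV_k)(x)$ is convex, has minimum 0, and is at most $\tau$. Define $\mathcal E$ as in Appendix C, using these functions in item 3. Work on $\mathcal E$ and assume (3).

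Let $\epsilon_k=\|V_k-V^*\|$. Then $\epsilon_0\le2U$, because $V^*\in\mathcal H'$ is within $U$ of $W$.

Suppose $\epsilon_k\le2U$. Then $|\ell-\delta^*(x,\cdot)|\le2\epsilon_k\le4U$, and some $v$ in the net is within $\xi$ of $(\mathbf DV_k)(x)$. By Lemma 2, the answers for this $v$ are within $\xi+2\rho(\ell(a)+5U)$ of $\ell(a)$, so they are valid.

By Lemma 1(a), some evaluated action has $\ell\le2G$. Its error bound is $e\le2\rho(2G+5U)\le G/2$. Hence $\|\underline{\mathbf D}V_k-\mathbf DV_k\|\le3G$. As $\mathbf DV_k\in\mathcal H'$, we get $\|V_{k+1}-\mathbf DV_k\|\le6G$, and so
$$\epsilon_{k+1}\le\gamma\epsilon_k+6G\le2U .$$

By induction, $\epsilon_{k_*}\le2U\gamma^{k_*}+6\tau G\le U/(20\tau)$. The action found at $x$ in the last iteration therefore has
$$\delta^*(x,a)\le2G+2\epsilon_{k_*}\le U/(4\tau).$$
This is (10), so Lemma 3 maintains (3) in every phase.

Since $e^{4\sigma d}=e$, each phase makes at most $(2\tau Sd\log T)^C$ evaluations. Using this number for $N_{\rm ev}$ in (12) completes the proof. ∎
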